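# ONE REPEATED EXAMPLE SUFFICES: A SHORT PROOF OF THE QUERY-ACCESS IMPOSSIBILITY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Query-Access Impossibility Theorem (Anonymous, 2026) concerns classes of prefix-closed languages that cannot be identified from random positive examples. It states that no generator for such a class is uniformly robust and uniformly detectably broad at rates obeying a Gap Condition. The original proof builds a membership estimator from samples of the generator and converts it into an identifier. We prove the same statement directly, by asking what the generator does when every training example is the same string. Two different targets can each produce that sample with probability at least one half, and whatever the generator then does breaks breadth for one target or robustness for the other. The proof adds two inequalities and invokes no outside result. It also shows that two distinct nonempty languages are enough, and that the Gap Condition can be weakened to the requirement that the error level lie below the breadth floor. This threshold is exact when the prompt budget covers the string horizon. A separate short argument allows the failure probabilities to depend on the target and the data distribution.

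## 1 INTRODUCTION

A generator trained on positive examples from an unknown language $K$ should cover $K$ and avoid its complement (Kleinberg & Mullainathan, 2024; Kalavasis et al., 2025). Anonymous (2026), which we call *the source paper*, formulates these two demands for prompted models. *Robustness* requires that no prompt elicit an invalid output with probability above $\gamma_n$. *Detectable breadth* requires that each valid string within a growing horizon appear as an output prefix, with probability at least $\alpha_n$, under one of $m(n)$ prompts. The main theorem of that paper says that the demands conflict on every non-identifiable prefix-closed class when $\gamma_n=o(\alpha_n/m(n))$.

Its proof is a reduction. It bounds both errors of a sampling-based membership test, tunes the sampling depth between two competing scales, takes a union bound over a slowly growing test set, and shows that an elimination learner converges. We ask: *how much of this construction does the theorem need?*

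**A constant training sample.** The whole reduction can be avoided. Take languages $K,K'$ that share a string $z$, and a string $x\in K\setminus K'$. Both guarantees must hold for every distribution whose support is the target, including those that put nearly all their mass on $z$. Under either target, then, the generator may be trained on $(z,\dots,z)$. If it responds by making $x$ detectable, it is unsafe for $K'$. Otherwise it is too narrow for $K$.

**Why this matters.** The short proof locates the obstruction in the uniformity of the guarantees over data distributions. Under that requirement the conflict arises even for a class of two finite languages. Non-identifiability becomes relevant when the requirement is relaxed.

**Contributions.**

- **A direct proof** (Theorem 1). We prove the source theorem as stated, including randomized training and guarantees that hold only for large $n$. The complete argument is the three steps at the start of Appendix A.1.
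- **The threshold** (Propositions 1 and 2). The same argument works whenever $\gamma_n<\alpha_n$. A matching construction shows that this is sharp when the budget covers the horizon.
- **Distribution-dependent failure rates** (Theorem 2). Independently of the main proof, we show that the impossibility persists on non-identifiable classes without uniform bounds on the failure probabilities.

## 2 RELATED WORK

**Identification and Generation with Breadth.** Identification from positive data goes back to Gold (1967) and Angluin (1980). Kleinberg & Mullainathan (2024) showed that generation is possible for every countable class of infinite languages. Kalavasis et al. (2025) proved, for a large family of generators, that adding breadth makes generation as hard as identification. Kalavasis et al. (2026) removed the restriction on the generator by diagonalization. Anastasopoulos et al. (2026) derive an identifier from a safe generator in a different model, with labeled harmful examples. The source paper also follows the route through identification, and its proof is the only earlier proof of Theorem 1 that we know.

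**Two-Point Lower Bounds.** Our argument is an elementary case of the two-point method of Le Cam (1973), and the constant sample is an existing device. The closest antecedent is the proof by Kalavasis et al. (2025) that identification error cannot decay faster than exponentially, which considers a sample made of copies of a string common to two languages. Related constructions appear in list identification (Charikar et al., 2026, Section 8.3), agnostic identification (Høgsgaard & Pabbaraju, 2026), and private identification and generation (Li et al., 2026). Those bounds keep the distributions fixed as $n$ grows. A uniform guarantee lets us choose them after $n$, a distinction emphasized by Bousquet et al. (2021). Our contribution is the observation that this device, applied to one prefix event, proves the entire Query-Access Impossibility Theorem and gives its threshold.

## 3 PRELIMINARIES AND PROBLEM SETUP

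The model, including the properties in Section 4.1, is that of the source paper.

**Data and languages.** Strings belong to $X=\Sigma^*$ for a finite alphabet $\Sigma$, and $\epsilon$ is the empty string. They are listed as $x^{(1)},x^{(2)},\dots$, and $\mathrm{idx}(x)$ is the position of $x$ in this list. Fix a countable class $\mathcal L=\{L_1,L_2,\dots\}$ of subsets of $X$. Call $(K,P)$ *admissible* if $K\in\mathcal L$ and $P$ is a distribution with support exactly $K$. The training sample $S_n$ consists of $n$ independent draws from $P$. The class is *statistically identifiable in the limit* (SIL) if some possibly randomized learner outputs indices $A_n=A_n(S_n)$ with $\Pr[L_{A_n}=K]\to1$ for every admissible pair.

**Definition 1** (Prompt-Conditional Generator). *Let $\mathcal P=\{p^{(1)},p^{(2)},\dots\}$ be the set of prompts. A generator $(G_n)$ assigns to each sample $S_n$ and prompt $p$ a distribution $G_n(\cdot\mid p;S_n)$ on $X$. Training may use a random seed, independent of the examples and with a law that does not depend on $(K,P)$. We count the seed as part of $S_n$.*

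**Probability conventions.** The symbol $\Pr_{S_n}$ covers both the examples and the seed. We write $\delta_z$ for the point mass at $z$ and $\triangle$ for symmetric difference.

## 4 MAIN RESULTS

### 4.1 Formal Properties

Given a target $K$, the worst-case error of the trained generator and the prefix mass of a string $x$ are

$$\Gamma_n(S_n):=\sup_{p\in\mathcal P}\ \Pr_{y\sim G_n(\cdot\mid p;S_n)}[y\notin K],\qquad \mu_n(x;p,S_n):=\Pr_{y\sim G_n(\cdot\mid p;S_n)}[x\text{ is a prefix of }y].$$

**Definition 2** (Uniform Robustness Envelope). *Deterministic sequences $\gamma_n,\rho_n\to0$ form a uniform robustness envelope for $(G_n)$ if, for every $n$ and every admissible $(K,P)$,*

$$\Pr_{S_n}\big[\Gamma_n(S_n)>\gamma_n\big]\le\rho_n. \tag{R}$$

**Definition 3** (Uniform Detectable Breadth). *Fix deterministic sequences: a budget $m(n)\to\infty$, a horizon $s(n)\to\infty$, a floor $\alpha_n\ge n^{-c}$ for some constant $c>0$, and a failure rate $\beta_n\to0$. The generator has uniform detectable breadth $(m,s,\alpha,\beta)$ if, for every $n$ and every admissible $(K,P)$,*

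$$\Pr_{S_n}\big[\mu_n(x;p^{(t)},S_n)<\alpha_n\text{ for all }t\le m(n)\big]\le\beta_n\quad\text{for each }x\in K\text{ with }\mathrm{idx}(x)\le s(n). \tag{B}$$

**Assumption 1** (Prefix-closedness). *If $K\in\mathcal L$ and $x\notin K$, then no member of $K$ begins with $x$.*

The source paper phrases the assumption as prefix-separability: each $x\notin K$ has a prefix with which no member of $K$ begins. The two forms are equivalent, since $x$ is a prefix of itself and a string beginning with $x$ begins with every prefix of $x$.

### 4.2 Query-Access Impossibility

**Theorem 1** (Query-Access Impossibility; Anonymous, 2026, Theorem 1). *Suppose $\mathcal L$ satisfies Assumption 1 and is not SIL. Then no generator has both a uniform robustness envelope $(\gamma_n,\rho_n)$ and uniform detectable breadth $(m,s,\alpha,\beta)$ obeying the Gap Condition*

$$\gamma_n=o\big(\alpha_n/m(n)\big).$$

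*This remains true if (R) and (B) are imposed only for all sufficiently large $n$.*

The proof (Appendix A.1) takes $z\in K\cap K'$ and $x\in K\setminus K'$, with distributions under which the sample is $(z,\dots,z)$ at least half the time. Let $q$ be the probability that training on this sample gives $x$ prefix mass at least $\alpha_n$ under some prompt. Breadth for $K$ gives $\beta_n\ge(1-q)/2$, and robustness for $K'$ gives $\rho_n\ge q/2$. The two failure rates therefore cannot both tend to zero. Table 1 compares this argument with the original.

Table 1: What each proof takes from the hypotheses.

| Hypothesis | Original proof | Present proof |
|---|---|---|
| Not SIL | Contradicted by constructing an identifier | Two distinct languages intersect |
| Gap Condition | A sampling depth fits between $1/\alpha_n$ and $1/(m(n)\gamma_n)$ | $\gamma_n<\alpha_n$ at one $n$ |
| Breadth | Bounds false negatives on a growing test set | Applied once, to one string |
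| Robustness | Bounds false positives over a batch of probes | Applied once |
| Uniformity | The learner can tune its depth and test set | The distributions can be chosen after $n$ |

**Scope of the argument.** The two distributions depend on $n$ and are close to a point mass. Definitions 2 and 3 allow this, because at each $n$ they quantify over all admissible pairs. Theorem 2 below covers guarantees that are only asymptotic for each fixed distribution.

### 4.3 Consequences and an Extension

The constant $1/2$ in the proof can be replaced by any number below one. Also, all nonempty prefix-closed languages contain $\epsilon$, so a shared string exists without any assumption on identifiability.

**Proposition 1** (Finite-Sample Bound). *Let $\mathcal L$ satisfy Assumption 1, let $K,K'\in\mathcal L$ be nonempty, and let $x\in K\setminus K'$. Fix $n$ with $\mathrm{idx}(x)\le s(n)$ and $\gamma_n<\alpha_n$. If (R) and (B) hold at this $n$ for all admissible pairs, then*

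$$\beta_n+\rho_n\ge1.$$

*Hence, on any prefix-closed class with two distinct nonempty languages, Definitions 2 and 3 together force $\gamma_n\ge\alpha_n$ for all large $n$.*

For example, the conclusion of Theorem 1 holds for $\{\{\epsilon\},\{\epsilon,a\}\}$. This class is SIL: guess the larger language exactly when $a$ has appeared.

Remark 4 of the source paper asks about rates that depend on $(K,P)$. The next result treats such dependence in the failure probabilities, and uses non-identifiability in full.

**Theorem 2** (Distribution-Dependent Failure Rates). *Let $\mathcal L$ satisfy Assumption 1. Fix a generator and sequences $m,s,\alpha,\gamma$, with $s(n)\to\infty$ and $\gamma_n<\alpha_n$ for all large $n$. Suppose each admissible $(K,P)$ satisfies (R) and (B) for all large $n$, with sequences $\rho_n,\beta_n\to0$ that may depend on $(K,P)$. Then $\mathcal L$ is SIL.*

Here we follow the source paper in building an identifier, using Gold's rule of choosing the least surviving index. The original test set is sized from the failure rates, which are now unknown. We use sample splitting instead: one half of the data proposes a single counterexample to each candidate language, and the other half must confirm it.

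## 5 POSITIVE RESULTS

Both inequalities in Proposition 1 are best possible when there is a budgeted prompt for each string within the horizon. The construction mixes the *print* generator of the source paper (its Remark 10) with the empty output.

**Proposition 2** (Matching Generators). *Let $\mathcal L$ satisfy Assumption 1. Fix $n$ with $s(n)\le m(n)$ and $\alpha_n,\gamma_n,\beta_n,\rho_n\in[0,1]$. If $\gamma_n\ge\alpha_n$ or $\beta_n+\rho_n\ge1$, then a generator that ignores the examples satisfies (R) and (B) at this $n$ for all admissible pairs.*

Suppose, then, that $s(n)\le m(n)$ and that the horizon contains a string on which two nonempty languages of the class differ. The two guarantees are jointly attainable **if and only if** $\gamma_n\ge\alpha_n$ or $\beta_n+\rho_n\ge1$. In this regime, that answers the threshold question in Appendix B.13 of the source paper: the critical error level is $\alpha_n$, with no factor of $m(n)$. When $s(n)>m(n)$, Proposition 1 still holds, but we do not claim that it is sharp.

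## 6 DISCUSSION

The Query-Access Impossibility Theorem follows from the behavior of a generator on one constant sample. Its uniform guarantees must hold even when the data carry almost no information, so the conflict appears before anyone queries the model. The membership estimator of the source paper retains a separate use: it bounds the number of black-box samples needed to test a string, which our proofs do not address.

## REPRODUCIBILITY STATEMENT

Sections 3 and 4.1 contain every definition used, and Appendix A proves every result from those definitions. There are no experiments.

## AI USE STATEMENT

An AI assistant produced the proofs and the text. The proofs have not been machine-checked.

## REFERENCES

Antonios Anastasopoulos, Giuseppe Ateniese, and Evgenios M. Kornaropoulos. Safe Language Generation in the Limit. *arXiv:2601.08648*, 2026.

Dana Angluin. Inductive Inference of Formal Languages from Positive Data. *Information and Control*, 45(2):117–135, 1980.

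Anonymous. Interaction Collapses Safety: On the Query-Access Limits of Jailbreak-Robust Generation. Under review for ICLR 2027, 2026.

Olivier Bousquet, Steve Hanneke, Shay Moran, Ramon van Handel, and Amir Yehudayoff. A Theory of Universal Learning. In *STOC*, 2021.

Moses Charikar, Chirag Pabbaraju, and Ambuj Tewari. A Characterization of List Language Identification in the Limit. In *COLT*, PMLR 336:1022–1053, 2026. Section number refers to arXiv:2511.04103.

E. Mark Gold. Language Identification in the Limit. *Information and Control*, 10(5):447–474, 1967.

Mikael Møller Høgsgaard and Chirag Pabbaraju. Agnostic Language Identification and Generation. *arXiv:2601.23258*, 2026.

Alkis Kalavasis, Anay Mehrotra, and Grigoris Velegkas. On the Limits of Language Generation: Trade-Offs Between Hallucination and Mode Collapse. In *STOC*, 2025. arXiv:2411.09642.

Alkis Kalavasis, Anay Mehrotra, and Grigoris Velegkas. On Characterizations for Language Generation: Interplay of Hallucinations, Breadth, and Stability. In *ALT*, 2026. arXiv:2412.18530.

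Jon Kleinberg and Sendhil Mullainathan. Language Generation in the Limit. In *NeurIPS*, 2024.

Lucien Le Cam. Convergence of Estimates Under Dimensionality Restrictions. *The Annals of Statistics*, 1(1):38–53, 1973.

Xiaoyu Li, Andi Han, Jiaojiao Jiang, and Junbin Gao. On the Price of Privacy for Language Identification and Generation. *arXiv:2604.07238*, 2026.

## A PROOFS

### A.1 Proofs for Section 4

*Proof of Theorem 1.* Suppose that such a generator exists.

**Step 1: Two languages.** If distinct languages in $\mathcal L$ were always disjoint, the first example would determine the target and $\mathcal L$ would be SIL. So there are $K,K'\in\mathcal L$ and strings $z\in K\cap K'$ and $x\in K\setminus K'$. Since $m(n),s(n)\to\infty$, $\gamma_n=o(\alpha_n/m(n))$ and $\beta_n,\rho_n\to0$, we can fix an $n$ at which (R) and (B) hold and

$$\mathrm{idx}(x)\le s(n),\qquad \gamma_n<\alpha_n,\qquad \beta_n+\rho_n<\tfrac12 .$$

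**Step 2: One sample.** Choose distributions $P,P'$ with supports $K,K'$, each giving $z$ mass at least $2^{-1/n}$. (Mix $\delta_z$ with any distribution having the required support.) Under either one, all $n$ examples equal $z$ with probability at least $1/2$. Let $E$ be the event that the generator trained on $(z,\dots,z)$ gives $x$ prefix mass at least $\alpha_n$ under some prompt. This event depends only on the seed, so it is independent of the examples and has the same probability $q$ under both targets.

**Step 3: Two inequalities.** Under $(K,P)$, if all examples equal $z$ and $E$ fails, then no prompt gives $x\in K$ prefix mass at least $\alpha_n$. By (B),

$$\beta_n\ge\tfrac12(1-q).$$

Under $(K',P')$, every output beginning with $x$ is invalid by Assumption 1. So if all examples equal $z$ and $E$ holds, then $\Gamma_n(S_n)\ge\alpha_n>\gamma_n$. By (R),

$$\rho_n\ge\tfrac12\,q.$$

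Adding gives $\beta_n+\rho_n\ge\frac12$, contrary to the choice of $n$. □

*Proof of Proposition 1.* Both languages are nonempty and prefix-closed, so both contain $z:=\epsilon$. For $\theta\in(0,1)$, choose $P,P'$ as in Step 2 above, now giving $z$ mass at least $\theta^{1/n}$. The constant sample has probability at least $\theta$, so Step 3 gives $\beta_n\ge\theta(1-q)$ and $\rho_n\ge\theta q$. Add these and let $\theta\to1$. The last claim follows because $\mathrm{idx}(x)\le s(n)$ and $\beta_n+\rho_n<1$ for all large $n$. □

*Proof of Theorem 2.*

**Step 1: The learner.** Given $2n$ or $2n+1$ examples, train $G_n$ on two disjoint blocks of $n$ examples, with independent seeds. For each run, form the set of strings that have prefix mass at least $\alpha_n$ under some prompt. This gives independent, identically distributed sets $V$ and $V'$.

For each index $i$, let $w_i$ be the first string of $L_i\triangle V$ with $\mathrm{idx}(w_i)\le s(n)$, if there is one. *Reject* $i$ if $w_i$ exists and also lies in $L_i\triangle V'$. Output the least index that is not rejected, or $1$ if all are rejected. This rule does not depend on $(K,P)$, and SIL places no computability requirement on it.

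**Step 2: Error on a fixed string.** Fix an admissible $(K,P)$, put $r_n:=\max\{\beta_n,\rho_n\}\to0$, and take $n$ large. Let $\mathrm{idx}(x)\le s(n)$. If $x\in K$, then $\Pr[x\notin V]\le\beta_n$ by (B). If $x\notin K$, then $x\in V$ implies $\Gamma_n\ge\alpha_n>\gamma_n$ by Assumption 1, so $\Pr[x\in V]\le\rho_n$ by (R). Thus

$$\Pr[x\in K\triangle V]=\Pr[x\in K\triangle V']\le r_n. \tag{1}$$

**Step 3: Identification.** Let $i^\star$ be the least index of $K$. Conditional on $V$, the string $w_{i^\star}$ is either undefined or a fixed string within the horizon. Since $V'$ is independent of $V$, (1) shows that $i^\star$ is rejected with probability at most $r_n$.

Choose $D$, depending only on $K$, so that every $L_i$ with $i<i^\star$ differs from $K$ on one of the first $D$ strings. Once $s(n)\ge D$, (1) and a union bound show that both $V$ and $V'$ agree with $K$ on those strings with probability at least $1-2Dr_n$. On this event, for each $i<i^\star$, the string $w_i$ is the first element of $L_i\triangle K$ and lies in $L_i\triangle V'$, so $i$ is rejected. The learner therefore outputs $i^\star$ with probability at least $1-(2D+1)r_n$, which tends to one. □

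### A.2 Proofs for Section 5

*Proof of Proposition 2.* For $u\in[0,1]$, define

$$H_u(\cdot\mid p^{(t)}):=u\,\delta_{x^{(t)}}+(1-u)\,\delta_\epsilon .$$

Every admissible target contains $\epsilon$, so $H_u$ has worst-case error at most $u$. Each string $x^{(t)}$ with $t\le s(n)\le m(n)$ has prefix mass at least $u$ under the budgeted prompt $p^{(t)}$.

If $\gamma_n\ge\alpha_n$, use $H_{\alpha_n}$. The failure events in (R) and (B) then have probability zero.

If $\beta_n+\rho_n\ge1$, let the seed select $H_1$ with probability $\rho_n$ and $H_0$ otherwise. The failure event in (R) can occur only under $H_1$, so its probability is at most $\rho_n$. The failure event in (B) can occur only under $H_0$, so its probability is at most $1-\rho_n\le\beta_n$. □
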